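\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ang}{\operatorname{angle}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Individual PCA consistency for high-dimensional outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
In the outlier model of Choi and Marron, PCA is known to recover the span of a fixed number of directions that share a large variance. We show that it can recover the outlier directions themselves, with no gap between their eigenvalues. Suppose that $q$ directions share a variance, and that each is active in a fraction $w\to0$ of $n$ observations. If $w\geq n^{-1/2}$, a direction is consistently estimated by a single sample eigenvector if and only if $q^2w\to0$. Beyond this threshold it is spread over order $\min(q^2w,q)$ eigenvectors. For rarer outliers the threshold is higher, and we locate it up to a logarithmic factor. In particular, PCA can separate $n^{1-\eps}$ directions whose population eigenvalues are identical.

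\section{Introduction}\label{sec:intro}
\noindent When outliers are the object of a study, one wants to know what produced each of them. In gene expression data, a retained intron and a skipped exon move an observation in different directions. An estimate of the span of these directions helps to flag unusual observations. Telling the mechanisms apart requires the directions themselves.

Choi and Marron (2019) proposed a model in which an outlier direction has a large variance for a small fraction $w$ of the observations and behaves as noise for the others. They grouped the spike directions into tiers of asymptotically equal variance. Their main result, Theorems 5.1 and 5.2 of their paper, states that PCA consistently estimates the variance and the span of every sufficiently strong tier. The number of spikes and the outlier proportions are fixed. Individual consistency is obtained only for a direction that is alone in its tier. This restriction looks unavoidable, since a covariance matrix does not determine a basis of a multiple eigenspace.

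We show that the restriction disappears when outliers are rare. We allow $w\to0$, subject to $nw\to\infty$, and a tier of any size $q=o(n)$. Subspace consistency persists in this range, and we sharpen it by finding how many principal components are needed to capture one outlier direction. The number is at most of order
\[
1+\min(q^2w,\,q),
\]
whatever the other members of the tier are, and one component suffices if $q^2w\to0$. For a tier of identically distributed directions with $w\geq n^{-1/2}$ and $q\log q=o(n)$, we prove a matching lower bound. If $w\ll n^{-1/2}$, individual consistency continues to a higher threshold, which we determine within a factor $\log n$. At that threshold the number of components can jump from one to a power of $n$.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} sets up the model. Section \ref{sec:geometry} explains the thresholds geometrically. The theorems are stated in Section \ref{sec:pca}, applied to an example in Section \ref{sec:toy}, and proved in Section \ref{sec:proofs}.

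\section{Related work}\label{sec:related}
\noindent In fixed dimension, Anderson (1963) showed that the sample eigenvectors belonging to a multiple eigenvalue of a Gaussian covariance matrix are asymptotically uniform within the eigenspace. High-dimensional theory has accordingly treated tied spikes through their span. This is the approach of Jung and Marron (2009) and of Shen, Shen and Marron (2016), on which Choi and Marron (2019) build. Exact limiting angles for finitely many spikes are given by Paul (2007), Benaych-Georges and Nadakuditi (2012) and, for extreme aspect ratios, Feldman (2021). Cai, Han and Pan (2020) allow $o(n^{1/6})$ separated spikes under bounded fourth moments. Shmalo (2026) treats singular values and singular subspaces for signals of growing rank. Dinh, Le and Ho (2026) allow vanishing gaps in a leading block of bounded size. Under bounded eighth moments and a nondegeneracy condition, they find that consistency of the leading eigenvector requires a relative gap much larger than $n^{-1/2}$. In our setting the kurtosis is of order $1/w$, and no gap is required.

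It is known that large row norms can localize sample eigenvectors. Heiny and Mikosch (2017) proved this for the leading eigenvectors of data with infinite fourth moment, and Florescu and Perkins (2016) found localization of leading singular vectors in unbalanced sparse bipartite graphs. We study a typical direction of a tier, whose eigenvalue lies in the crowded interior of the cluster.

The three phases that we find are those of the Rosenzweig--Porter model, a diagonal matrix plus a small independent Wigner matrix. They were predicted by Kravtsov et al.\ (2015). Rigorous results are due to von Soosten and Warzel (2019), Benigni (2020), Cipolloni, Erd\H{o}s and Henheik (2026), and Fyodorov, Shcherbina and Shcherbina (2026). Those theorems do not apply here. Our diagonal and off-diagonal entries are built from the same variables, they are coupled through the remaining $d-q$ directions, and the off-diagonal part is nearly sparse when $nw^2\ll1$. The last case resembles the Anderson model on a graph of large degree; see Abou-Chacra, Anderson and Thouless (1973), Bapst (2014) and Herre et al.\ (2023).

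We borrow two methods from that field: spectral averaging (Wegner, 1981; Simon and Wolff, 1986) and fractional moments (Aizenman and Molchanov, 1993). Our lower bounds use a stopping-time argument of Calder\'on--Zygmund type, together with the Grothendieck--Pietsch factorization as employed by Le, Levina and Vershynin (2017).

\section{Model and Notations}\label{sec:model}
\noindent Let $U_1,\dots,U_d$ be an orthonormal basis of $\R^d$. In the model of Choi and Marron, the observations are
\begin{equation}\label{eq:model}
X_j=\sum_{i=1}^d y_{ij}U_i,\qquad
y_{ij}=\begin{cases}\sqrt{\tau_{i,1}}\,z_{ij},& j\notin s_i,\\ \sqrt{\tau_{i,2}}\,z_{ij},& j\in s_i,\end{cases}
\qquad j=1,\dots,n,
\end{equation}
where $0<\tau_{i,1}\leq\tau_{i,2}$. The $z_{ij}$ are i.i.d.\ copies of a fixed variable $z$ with mean zero, variance one and finite fourth moment. The events $\{j\in s_i\}$ have probability $w_i$ and are independent of each other and of the $z_{ij}$. The population eigenvalues are $\lambda_i=(1-w_i)\tau_{i,1}+w_i\tau_{i,2}$. We encode a main direction, which has the same variance in all observations, by $w_i=1$. All parameters may depend on $n$.

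We study one tier $T\subset\{1,\dots,d\}$, of size $q$ and level $\delta$, and write $S_T=\mathrm{span}\{U_i:i\in T\}$. The other directions form the \emph{background}. Our theorems use (\ref{eq:model}) only for $i\in T$. The background scores may have any joint distribution, provided that they are independent of the variables $(s_i,z_{ij})_{i\in T}$. Put
\[
Y_i=(n\delta)^{-1/2}(y_{i1},\dots,y_{in})^{\top},\qquad B=\sum_{i\notin T}Y_iY_i^{\top},
\]
and let $b_1\geq\dots\geq b_n$ be the eigenvalues of $B$. With $\Gamma(b)=\min(b,1/b)$ and $\Gamma(0)=0$, the background enters through
\[
\beta=\frac1n\sum_j\min(b_j,1),\qquad \gamma=\frac1n\sum_j\Gamma(b_j)\leq\beta,\qquad
\zeta^2=\frac1{n^2}\sum_j\{\min(b_j,1)-\beta\}^2 .
\]

Let $(\hat\lambda_l,\hat U_l)$ be the eigenpairs of $\hat\Sigma=n^{-1}\sum_jX_jX_j^{\top}$, in decreasing order. For $k\in T$ and a fixed $\alpha\in(0,1)$, define
\[
\theta_k=\min_l\ang(\hat U_l,U_k)\in[0,\pi/2],\qquad
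N_k(\alpha)=\min\Big\{|\mathcal L|:\sum_{l\in\mathcal L}\langle\hat U_l,U_k\rangle^2\geq\alpha\Big\}.
\]
Thus $\theta_k\to0$ is individual consistency, and $\theta_k\to\pi/2$ is strong inconsistency of every sample eigenvector. The quantity $N_k(\alpha)$ counts the components needed to capture a fraction $\alpha$ of $U_k$. The index $k$ may be any deterministic sequence. We write $Z\gtrsim_Pr$ if $r/Z=O_P(1)$, and $Z\asymp_Pr$ if also $Z=O_P(r)$.

\section{Geometrical representation}\label{sec:geometry}
\noindent This section is heuristic and is not used in the proofs. Suppose that the directions in $T$ have the same parameters $(w,\tau_1,\tau_2)$, with $w$ small. The block of $\hat\Sigma/\delta$ that belongs to $T$ is the Gram matrix of the vectors $Y_i\in\R^n$. To first order these vectors are orthonormal, as in the geometric representation of Hall, Marron and Neeman (2005). Their lengths and angles, however, fluctuate on different scales:
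\[
\mathrm{Var}\,\|Y_i\|^2\approx\frac{\E z^4}{nw},\qquad \E\langle Y_i,Y_k\rangle^2=\frac1n\quad(i\neq k).
\]
The $q$ squared lengths therefore have typical spacing $1/(q\sqrt{nw})$. Two neighbors mix when their inner product exceeds this spacing, which happens when $q\sqrt w$ exceeds one. Comparing the spacing with the operator norm $\sqrt{q/n}$ of the off-diagonal part, as the Davis--Kahan theorem would, gives only the range $q\ll w^{-1/3}$.

If $nw^2\ll1$, the second moment overstates the typical inner product. Two directions then share an outlier with probability about $nw^2$, in which case the inner product is of order $1/(nw)$. Otherwise it is of order $\{\tau_1/(nw\tau_2)\}^{1/2}$. In both regimes, the mean absolute inner product divided by the spacing is of order
\begin{equation}\label{eq:kappa}
\kappa=\kappa_1+\kappa_2,\qquad \kappa_1=q\sqrt w\,\min(1,w\sqrt n),\qquad \kappa_2=q\sqrt{\tau_1/\tau_2}.
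\end{equation}
The next section shows that $\kappa$ governs individual consistency.

\section{PCA consistency}\label{sec:pca}
\noindent The first two assumptions say that $T$ is a tier and that it stands out from the background.

\begin{assumption}\label{as:tier}
$q/n\to0$ and, uniformly in $i\in T$, $\lambda_i/\delta\to1$, $nw_i\to\infty$ and $(1-w_i)\tau_{i,1}/\delta\to0$.
\end{assumption}

\begin{assumption}\label{as:back}
$\beta\to_P0$, and there is a constant $c_0\in(0,1/2]$ such that, with probability tending to one, no $b_j$ lies in $(1-c_0,1+c_0)$.
\end{assumption}

Results on single directions need some smoothness, because a discrete $z$ can produce exact ties among the lengths $\|Y_i\|$. The next condition holds for the normal, Laplace and Student laws, among others.

\begin{assumption}\label{as:dens}
$z$ has a locally absolutely continuous density $f$ with $\E\{zf'(z)/f(z)\}^2<\infty$.
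\end{assumption}

The last assumption describes an exactly tied tier. It is not needed for the first two theorems.

\begin{assumption}\label{as:hom}
$(w_i,\tau_{i,1},\tau_{i,2})=(w,\tau_1,\tau_2)$ and $\lambda_i=\delta$ for all $i\in T$.
\end{assumption}

We begin by extending eigenvalue and subspace consistency to large tiers and rare outliers. Let $\hat T=\{l:|\hat\lambda_l/\delta-1|\leq c_0/2\}$.

\begin{theorem}\label{thm:sub}
Under Assumptions \ref{as:tier} and \ref{as:back},
\[
\frac{|\hat T|}{q}\to_P1,\qquad \frac1q\sum_{l\in\hat T}\Big|\frac{\hat\lambda_l}{\delta}-1\Big|\to_P0,\qquad
\frac1q\sum_{l\in\hat T}\sin^2\ang(\hat U_l,S_T)=O_P(\gamma).
\]
\end{theorem}

Our main results describe what happens inside this subspace.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:tier}--\ref{as:dens}, for $k\in T$,
\[
\tan\theta_k=O_P\big(\sqrt\gamma+(q-1)\sqrt{w_k}\big),\qquad N_k(\alpha)=O_P\big(1+\min(q^2w_k,q)\big).
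\]
In particular, $\theta_k\to_P0$ whenever $q^2w_k\to0$.
\end{theorem}

Only the proportion $w_k$ of the direction under study appears. The other members of the tier may be main directions with exactly the same variance. If $q^2\max_{i\in T}w_i\to0$, all but $o_P(q)$ directions of the tier are recovered, each by its own eigenvector. The next theorem shows that the bounds are sharp.

\begin{theorem}\label{thm:lower}
Suppose that Assumptions \ref{as:tier}--\ref{as:hom} hold and $q\to\infty$.
\begin{itemize}
\item[(a)] Let $q\log q=o(n)$. If $\liminf nw^2>0$, or $\kappa_1^2/\log q\to\infty$, or $qw\geq1$, then
\[
N_k(\alpha)\asymp_P1+\min(q^2w,q).
\]
\item[(b)] If $\liminf nw^2>0$ and $q^2w=O(1)$, then $\tan\theta_k\gtrsim_Pq\sqrt w$.
\item[(c)] If $\liminf\kappa>0$, then $\tan\theta_k\gtrsim_P1$. If $\kappa\to\infty$, then $\theta_k\to_P\pi/2$.
\end{itemize}
\end{theorem}

When $nw^2\to0$, the quantity $\kappa$ is of smaller order than $q\sqrt w$. In this case it is part (c) that gives the correct threshold.

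\begin{theorem}\label{thm:rare}
Suppose that Assumptions \ref{as:tier}--\ref{as:hom} hold, $nw^2\leq1$ and $q\sqrt{nw}\,\zeta=O_P(\kappa)$. If $\kappa\log n\to0$, then
\[
\theta_k=O_P(\sqrt\gamma+\kappa\log n)=o_P(1).
\]
\end{theorem}

The following corollaries verify the background conditions in the spike model and record the exact threshold.

\begin{corollary}\label{cor:spike}
Suppose that Assumption \ref{as:tier} holds and that all $d$ directions follow (\ref{eq:model}). Let the background consist of
\begin{itemize}
\item[(i)] $K$ spikes with $|\lambda_i/\delta-1|$ bounded away from zero and $K^2/n+\sum_i(nw_i)^{-1}\to0$, the sum being over these spikes;
\item[(ii)] noise directions with $\tau_{i,2}\leq\sigma^2$, where $(n+d)\sigma^2/(n\delta)\to0$.
\end{itemize}
Then Assumption \ref{as:back} holds, and
\[
\gamma=O_P\Big(\frac1n\sum_{i\notin T}\Gamma(\lambda_i/\delta)\Big),\qquad
\zeta^2=O_P\Big(\frac K{n^2}+\frac{d\sigma^4}{(n\delta)^2}\Big).
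\]
The condition on $\zeta$ in Theorem \ref{thm:rare} holds if $\sigma^2=O(\tau_1)$ and $K=O(n^2w^2)$. If $q$ is fixed and $p$ background spikes exceed $\delta$, then $\Prob(\hat T=\{p+1,\dots,p+q\})\to1$.
\end{corollary}

\begin{corollary}\label{cor:iff}
Suppose that Assumptions \ref{as:tier}--\ref{as:hom} hold, $w\to0$ and $\liminf nw^2>0$. Then $\theta_k\to_P0$ if and only if $q^2w\to0$, and $\theta_k\to_P\pi/2$ if and only if $q^2w\to\infty$.
\end{corollary}

Corollary \ref{cor:spike} covers every spike tier that is consistent in Theorem 5.2 of Choi and Marron (2019). Here we read their Assumption 5.3 as $w_i\tau_{i,2}/\delta\to1$, which is how their proofs use it. If $\delta_+$ and $\delta_-$ are the levels of the adjacent spike tiers, Theorem \ref{thm:sub} gives
\[
\ang(\hat U_l,S_T)=O_P\Big(\Big\{\frac1n\Big(\frac{\delta}{\delta_+}\vee\frac{\delta_-}{\delta}\Big)+\frac d{n\delta}\Big\}^{1/2}\Big)
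\]
for the eigenvectors of that tier. Their $o(1)$ factor in front of the ratios of levels thus becomes $n^{-1/2}$. Our statements hold in probability, whereas theirs are formulated almost surely.

Two questions remain for $nw^2\to0$. First, Theorems \ref{thm:lower}(c) and \ref{thm:rare} leave a factor $\log n$ in the threshold. We do not know whether it can be removed; a logarithmic correction does occur for the Anderson model on a tree (Bapst, 2014). Second, we do not determine the order of $N_k(\alpha)$ when consistency fails but none of the conditions in Theorem \ref{thm:lower}(a) holds, for example when $\kappa_2\to\infty$ and $\kappa_1\to0$.

\section{Illustration using a toy example}\label{sec:toy}
\noindent Let $z$ be standard normal and $d=n^2$. Take $q=\lfloor n^v\rfloor$ outlier directions with $\tau_1=1$, $\tau_2=n^2$ and $w=n^{-u}$, where $0<u,v<1$. All other directions are standard normal noise. The population covariance matrix has only two distinct eigenvalues. Corollary \ref{cor:spike} applies with $K=0$, so PCA is subspace consistent for all $(u,v)$. By (\ref{eq:kappa}), $\kappa$ and $\kappa_1$ are both of order $n^{v-v_*}$, where
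\[
v_*=\max\Big(\frac u2,\ \frac{3u-1}2\Big).
\]
Theorems \ref{thm:upper}--\ref{thm:rare} give the following behavior, in probability.
\begin{center}
\begin{tabular}{lll}
\hline
size of the tier & limit of $\theta_k$ & $N_k(\alpha)$\\
\hline
$v<v_*$ & $0$ & equal to $1$\\
$v_*<v<u$ & $\pi/2$ & of order $n^{2v-u}=o(q)$\\
$u\leq v$ & $\pi/2$ & of order $q$\\
\hline
\end{tabular}
\end{center}
Only in the last row does an outlier direction occupy a positive fraction of the estimated subspace. For $u\leq1/2$ the exponent of $N_k(\alpha)$ is continuous in $v$. For $u>1/2$ it jumps from $0$ to $2u-1$ at $v_*$. With $u=0.9$, for instance, PCA separates almost all of $n^{0.84}$ tied directions, while a direction among $n^{0.86}$ needs order $n^{0.82}$ components.

\section{Proofs}\label{sec:proofs}
\noindent We may take $U_i=e_i$. Let $\Y$ be the matrix with rows $Y_i^{\top}$, and let $\Y_T$ and $\Y_0$ contain its rows inside and outside $T$. Then $\Sbf=\Y\Y^{\top}=\hat\Sigma/\delta$ has eigenvalues $x_l=\hat\lambda_l/\delta$.

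In the proofs of the theorems we treat $\Y_0$ as deterministic, with the gap of Assumption \ref{as:back} and with $\beta\to0$. This is no loss. For some deterministic $\beta_n\to0$, the gap and the bound $\beta\leq\beta_n$ hold with probability tending to one, and a statement valid along every sequence of such backgrounds is valid uniformly over them. Throughout, $n$ is large, $C$ is a constant independent of $n$ and $\eps$, and $C_\eps$ may depend on $\eps$.

Put $J_0=[1-c_0/2,1+c_0/2]$ and $D_x=x(x-B)^{-1}$. For $x\in J_0$,
\begin{equation}\label{eq:back}
\|D_x\|\leq C,\qquad B(x-B)^{-2}\preceq C\,\Gamma(B),\qquad |n^{-1}\tr D_x-1|\leq C\beta .
\end{equation}
Let $H_k=\sum_{i\neq k}Y_iY_i^{\top}$. By interlacing, $\Sbf$ has at most $q$ eigenvalues in $(1-c_0,1+c_0)$, and $H_k$ has at most $q-1$.

For $i\in T$ write $Y_i=a_i+g_i$, where $a_i$ is supported on $s_i$ and $g_i$ on its complement. For the direction $k$ under study, put
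\[
m=nw_k,\qquad W^2=\frac1m+\frac qn,\qquad y_t=ta_k+g_k\quad(1/4\leq t\leq4).
\]
Suprema and infima over $t$ refer to this range. If a vector $\xi$ has independent centered coordinates and $M$ is symmetric, then
\begin{equation}\label{eq:var}
\mathrm{Var}(\xi^{\top}M\xi)\leq2\max_j(\E\xi_j^2)^2\,\|M\|_F^2+\max_j\E\xi_j^4\,\sum_jM_{jj}^2 .
\end{equation}
The coordinates of $y_t$ and $a_k$ have second moments at most $C/n$ and fourth moments at most $C/(nm)$.

We use two published results.

\begin{lemma}[Lata\l a, 2005]\label{lem:latala}
If $M$ has independent centered entries, then
\[
\E\|M\|\leq C\Big\{\max_i\Big(\sum_j\E M_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\E M_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\E M_{ij}^4\Big)^{1/4}\Big\}.
\]
\end{lemma}

\begin{lemma}[Grothendieck--Pietsch; Le et al., 2017, Theorem 3.2]\label{lem:gp}
Let $A$ be a real matrix with $q$ rows and let $\eps\in(0,1)$. Some set of at least $(1-\eps)q$ rows forms a submatrix of operator norm at most $2(\eps q)^{-1/2}\sup_{\|v\|=1}\|Av\|_1$.
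\end{lemma}

Finally, let $p_l=\langle\hat U_l,U_k\rangle^2$, and let $\nu_k$ be the probability measure with mass $p_l$ at $x_l$. Given the data, draw an index $L$ with probabilities $p_l$, and put $F_L=1/p_L-1$. The variable $F_L$ controls both quantities of interest. For the angle,
\begin{equation}\label{eq:angle}
\tan^2\theta_k\leq F_L,\qquad \Prob(\tan^2\theta_k\leq u)\leq(1+u)\,\Prob(F_L\leq u).
\end{equation}
For the count, and any deterministic sequence $r>0$,
\begin{equation}\label{eq:count}
1+F_L=O_P(r)\ \Rightarrow\ N_k(\alpha)=O_P(r),\qquad 1+F_L\gtrsim_Pr\ \Rightarrow\ N_k(\alpha)\gtrsim_Pr .
\end{equation}
Indeed, $N_k(\alpha)\leq u$ if the $p_l<1/u$ sum to at most $1-\alpha$, and $N_k(\alpha)\geq\alpha u/2$ if the $p_l>1/u$ sum to at most $\alpha/2$. These sums have means $\Prob(p_L<1/u)$ and $\Prob(p_L>1/u)$, so Markov's inequality gives (\ref{eq:count}).

\subsection{Proof of Theorem \ref{thm:sub}}
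By (\ref{eq:back}) and the intermediate value theorem, the equation $\lambda_k\tr D_x/(n\delta)=x$ has a root $x_*\in J_0$, and $x_*\to1$ uniformly in $k\in T$.

\begin{lemma}\label{lem:window}
For $u>0$, $\Prob(|x_L-x_*|\geq u)\leq C(\gamma+W^2/u^2)$.
\end{lemma}
\begin{proof}
Let $\phi\in\R^d$ equal $e_k$ on $T$ and $\Y_0(x_*-B)^{-1}Y_k$ outside $T$. By (\ref{eq:back}), $\E\|\phi-e_k\|^2\leq C\gamma$. Since $\Y^{\top}\phi=D_{x_*}Y_k$, the vector $(\Sbf-x_*)\phi$ vanishes outside $T$ and equals $\Y_TD_{x_*}Y_k-x_*e_k$ on $T$. Its $k$th coordinate is centered and has variance at most $C/m$ by (\ref{eq:var}). Each other coordinate has second moment at most $C/n$. Now use
\[
\nu_k\{x:|x-x_*|\geq u\}^{1/2}\leq\|\phi-e_k\|+u^{-1}\|(\Sbf-x_*)\phi\|.\qedhere
\]
\end{proof}

For fixed $u>0$, the number of $x_l$ in $[1-u,1+u]$ is at least $\sum_{k\in T}\nu_k[1-u,1+u]$. This is $q-o_P(q)$ by the lemma. Since $|\hat T|\leq q$, the first two assertions follow. For $l\in\hat T$, the eigenvector equation shows that the parts of $\hat U_l$ outside and inside $T$ satisfy
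\[
\hat U_{l,0}=\Y_0(x_l-B)^{-1}\Y_T^{\top}\hat U_{l,T}.
\]
By (\ref{eq:back}) and orthonormality, $\sum_{l\in\hat T}\|\hat U_{l,0}\|^2\leq C\tr\{\Y_T\Gamma(B)\Y_T^{\top}\}$. The right side has mean at most $Cq\gamma$. \qed

\begin{proof}[Proof of Corollary \ref{cor:spike}]
Write $B=B_1+B_2$ for the contributions of (i) and (ii). By (\ref{eq:var}), the Gram matrix of the $K$ vectors $(\delta/\lambda_i)^{1/2}Y_i$ differs from the identity by a matrix whose expected squared Frobenius norm is at most $K^2/n+C\sum_i(nw_i)^{-1}$. Hence the nonzero eigenvalues of $B_1$ are $(1+o_P(1))\lambda_i/\delta$, uniformly in $i$. Lemma \ref{lem:latala} gives $\|B_2\|\to_P0$. The gap follows from Weyl's inequality, and $\beta\leq K/n+\|B_2\|$.

For the $p$ largest eigenvalues, $\Gamma(b_j)$ is at most twice the corresponding $\delta/\lambda_i$, with probability tending to one. The remaining eigenvalues sum to at most $\sum\|Y_i\|^2$, taken over the remaining background directions. This sum has mean $\sum\lambda_i/\delta$, which proves the bound on $\gamma$.

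Write $\E B_2=\bar bI$, where $\bar b\leq1$. Interlacing gives $n^2\zeta^2\leq\sum_j\{\min(b_j,1)-\bar b\}^2\leq K+2\|B_2-\bar bI\|_F^2$. The last norm has mean square at most $Cd\sigma^4/\delta^2$. Under the additional conditions, and because $\delta\geq w\tau_2$, we obtain $q^2nw\zeta^2=O_P(\kappa_1^2+\kappa_2^2)$.

Finally, with probability tending to one, at least $p$ of the $x_l$ are at least $1+c_0$, and at most $p+q$ exceed $1-c_0$. This identifies $\hat T$ when $|\hat T|=q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
There are three steps. We express $F_L$ through $H_k$, show that the random eigenvalue $x_L$ can be replaced by a fixed point $x$, and then estimate the resulting expression.

\emph{Step 1.} Write $y=Y_k$, $H=H_k$ and $R_x=(x-H)^{-1}$. For $x_l>0$, the vectors $v_l=\Y^{\top}\hat U_l/\sqrt{x_l}$ are orthonormal, and
\[
(x_l-H)v_l=\langle y,v_l\rangle y,\qquad p_l=\langle y,v_l\rangle^2/x_l .
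\]
Since $y$ has a density, it is almost surely not orthogonal to any eigenspace of $H$. Hence $p_l>0$ implies that $x_l$ is not an eigenvalue of $H$, that $v_l=\langle y,v_l\rangle R_{x_l}y$, and that
\begin{equation}\label{eq:secular}
y^{\top}R_{x_l}y=1,\qquad \frac1{p_l}=x_l\,y^{\top}R_{x_l}^2y=1+F(x_l,y),\qquad\text{where } F(x,y)=y^{\top}HR_x^2y .
\end{equation}

\emph{Step 2.} We average over the length of the outlier part of $y$. Dropping the row index, put
\[
\Psi=2+\Big|\sum_{j\in s}\Big\{1+\frac{z_jf'(z_j)}{f(z_j)}\Big\}\Big| .
\]
The summands have mean $\int(zf)'=0$, so $\E(\Psi^2\mid s)\leq C(1+|s|)$.

\begin{lemma}\label{lem:radial}
Condition on $s\neq\emptyset$. Let $\phi_1,\phi_2\geq0$ be measurable functions of $a$ such that $u\mapsto\phi_1(e^ua)$ is continuously differentiable, with derivative between $0$ and $2\phi_1(e^ua)$. Then
\[
\E\{\phi_1(a)\phi_2(a)\}\leq\E\Big\{\phi_1(a)\,\Psi\int_0^\infty\phi_2(ra)\frac{dr}r\Big\}.
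\]
\end{lemma}
\begin{proof}
Write $a=e^u\hat a$ with $\|\hat a\|=1$. The joint density $f_s$ of $(u,\hat a)$ is proportional to $e^{|s|u}\prod_{j\in s}f(ce^u\hat a_j)$ for a scale factor $c$. Hence $|\partial_uf_s|=(\Psi-2)f_s$ and $|\partial_u(\phi_1f_s)|\leq\phi_1\Psi f_s$ almost everywhere. Since $\phi_1f_s\to0$ as $u\to-\infty$, we get $\sup_u\phi_1f_s\leq\int\phi_1\Psi f_s\,du$. Multiply by $\int\phi_2(e^u\hat a)\,du$ and integrate over $\hat a$.
\end{proof}

\begin{lemma}\label{lem:average}
Let $\cE\subset J_0\times\R^n$ be a Borel set, which may depend on the rows other than $k$. Put $\pi(x)=\Prob\{(x,y_t)\in\cE\text{ for some }t\}$. For fixed $\eps\in(0,1)$,
\[
\Prob\{(x_L,Y_k)\in\cE\}\leq C\eps+\frac{2\sqrt m}{\eps}\int_{J_0}\pi(x)\,dx+o(1).
\]
\end{lemma}
\begin{proof}
Call a solution $x\in J_0$ of $y^{\top}R_xy=1$ \emph{regular} if $|g^{\top}R_xy|\leq1/2$. By Step 1, an irregular $x_l$ has $\langle y,v_l\rangle^2<4\langle g,v_l\rangle^2$. The irregular solutions therefore carry $\nu_k$-mass at most $8\|g\|^2$, whose mean tends to zero. Also $\E\|a\|^2\to1$, so (\ref{eq:var}) gives $\Prob(\|a\|\notin[1/2,2])\leq C/m$. It remains to bound the mean of
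\[
\phi_2(a)=1\{1/2\leq\|a\|\leq2\}\sum_{x\text{ regular}}p(x)\,1\{(x,y)\in\cE\},\qquad p(x)=(x\,y^{\top}R_x^2y)^{-1}.
\]

Fix $g$, $\hat a$ and the other rows. Let $y=r\hat a+g$ and $\Phi(r,x)=y^{\top}R_xy$. Since $\partial_x\Phi=-1/(xp)<0$, the set $\{\Phi=1\}$ is a countable union of smooth graphs $x=x(r)$. At a regular solution,
\[
r\,\partial_r\Phi=2(1-g^{\top}R_xy)\geq1,\qquad\text{so that}\qquad p/r\leq2x'(r).
\]
For given $x$, the function $\Phi-1$ is a polynomial in $r$ of degree at most two. It has at most one root with positive derivative. A change of variables thus gives
\[
\int_0^\infty\phi_2(r\hat a)\frac{dr}r\leq2\,\mathrm{Leb}\{x:(x,r\hat a+g)\in\cE\text{ for some }r\in[1/2,2]\}.
\]
The right side has mean at most $2\int\pi+C/m$. Apply Lemma \ref{lem:radial}, given $g$ and the other rows, with $\phi_1=1\{\E(\Psi\mid s,\hat a)\leq\sqrt m/\eps\}$. It yields $\E\phi_1\phi_2\leq\eps^{-1}\sqrt m\,(2\int\pi+C/m)$. Finally, $\phi_2\leq1$ almost surely and $\Prob(\phi_1=0)\leq C\eps$.
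\end{proof}

\emph{Step 3.} Let $(h_j,\varphi_j)$ be the eigenpairs of $H$, so that $F(x,y)=\sum_jh_j\langle y,\varphi_j\rangle^2/(x-h_j)^2$. Let $F_1$ contain the at most $q-1$ terms with $|h_j-1|<c_0$, and let $F_2$ contain the others. We have $\sup_{x\in J_0}F_2(x,y)\leq Cy^{\top}\Gamma(H)y$. Since $H-B$ has rank at most $q-1$ and $\Gamma$ has total variation two, interlacing gives $\tr\Gamma(H)\leq n\gamma+2(q-1)$. Hence $\sup_{J_0}F_2=O_P(\gamma+(q-1)/n)$.

For $\cE=\{F_1>u^2\}$, we use $\E(\sup_t\langle y_t,\varphi_j\rangle^2\mid H)\leq C/n$ to obtain
\[
\int_{J_0}\pi(x)\,dx\leq\E\sum_{|h_j-1|<c_0}\int_\R\min\Big\{1,\frac C{nu^2(x-h_j)^2}\Big\}dx\leq\frac{C(q-1)}{u\sqrt n}.
\]
Take $u=(q-1)\sqrt{w_k}/\eps^2$ in Lemma \ref{lem:average}; if $q=1$, then $F_1=0$. Since $\Prob(x_L\in J_0)\to1$, we conclude that
\[
F_L=O_P\big(\gamma+(q-1)^2w_k\big).
\]
Moreover, $J_0$ contains at most $q$ eigenvalues, so $\Prob(p_L\leq\eps/q,\ x_L\in J_0)\leq\eps$. Thus $1+F_L=O_P(q)$. The theorem follows from (\ref{eq:angle}) and (\ref{eq:count}). \qed

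\subsection{Proof of Theorem \ref{thm:lower}}
Assumption \ref{as:hom} is in force from now on. Put
\[
\rho=\frac{q^2}{nW^2}=\frac{q^2w}{1+qw},\qquad \chi=\frac{(1+qw)^2}{nw^2},\qquad \sigma_1^2=\frac{\tau_1}{n\delta}.
\]
Note that $\rho$ is within a factor two of $\min(q^2w,q)$. A lower bound on $F$ requires a lower bound on a quadratic form in $Y_k$. Because $Y_k$ is nearly sparse, the relevant size of a matrix $Q$ is its truncated trace $\cT_\vartheta(Q)=\sum_j\min(Q_{jj},\vartheta)$.

\begin{lemma}\label{lem:tail}
Let $0\preceq Q\preceq I$ be deterministic and nonzero, let $\vartheta>0$, and write $\cT=\cT_\vartheta(Q)$. Then
\begin{itemize}
\item[(i)] $\Prob\{\inf_ty_t^{\top}Qy_t<\cT/(32n)\}\leq C(1+\vartheta/w)/\cT$;
\item[(ii)] if $w\leq1/2$, $\Prob\{\inf_ty_t^{\top}Qy_t<\sigma_1^2\tr Q/8\}\leq C/\tr Q$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\Lambda=\diag\{\min(1,\vartheta/Q_{jj})\}$ and $\tilde Q=Q-(I-\Lambda)Q(I-\Lambda)\preceq Q$. Then $\tilde Q_{jj}$ lies between $\min(Q_{jj},\vartheta)$ and twice this number. Also $\|\tilde Q\|_F\leq3\|\Lambda Q\|_F\leq3\sqrt{\cT}$. So $y_t^{\top}\tilde Qy_t$ has mean at least $\cT/(16n)$ and, by (\ref{eq:var}), variance at most $C\cT(1+\vartheta/w)/n^2$. Its deviation from the mean is a quadratic polynomial in $t$, and is bounded uniformly by a constant times its largest modulus at $t=1,2,3$. Chebyshev's inequality gives (i).

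(ii) Let $P$ project onto the orthogonal complement of $Q^{1/2}a_k$, and put $Q'=Q^{1/2}PQ^{1/2}$. Then $y_t^{\top}Qy_t\geq g_k^{\top}Q'g_k$ for all $t$, while $0\preceq Q'\preceq Q$ and $\tr(Q-Q')\leq1$. Given $s_k$ and $a_k$, the form $g_k^{\top}Q'g_k$ has mean at least $\sigma_1^2(\sum_{j\notin s_k}Q_{jj}-1)$ and variance at most $C\sigma_1^4\tr Q$. The sum $\sum_{j\notin s_k}Q_{jj}$ has mean at least $\tr Q/2$ and variance at most $\tr Q$. We may assume $\tr Q\geq16$ and apply Chebyshev's inequality twice.
\end{proof}

The next lemma is the core of the proof. If many directions have little mass in an interval of the spectrum, the spectral projection of that interval has a large truncated trace. Lemma \ref{lem:tail} then shows that a typical direction has even less mass there, and the argument repeats on the two halves of the interval.

\begin{lemma}\label{lem:scales}
Let $q_0\to\infty$ be deterministic, with $q_0\leq q$.
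\begin{itemize}
\item[(i)] If $\chi\log(2+\rho/q_0)/(q_0+\rho)\to0$, then $F_L\gtrsim_P\rho/q_0$.
\item[(ii)] If $qw<1$, then $F_L\gtrsim_P\kappa_2^2/q_0$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: intervals.} Fix $\eps\in(0,1)$ and let $J=[x_*-W/\eps,\,x_*+W/\eps)\subset J_0$. By Lemma \ref{lem:window}, $\Prob(x_L\notin J)\leq C\eps+o(1)$. We consider $J$ and those half-open intervals $I$ obtained from it by repeated bisection for which $q_I:=q|I|/|J|\geq q_0$. They satisfy
\begin{equation}\label{eq:length}
n|I|^2=4q_I^2/(\eps^2\rho).
\end{equation}
Let $P_I$ and $\Pi_I$ be the spectral projections of $\Sbf$ and $\Y^{\top}\Y$ on $I$. Then $P_I\Y=\Y\Pi_I$ and $\nu_i(I)=\|P_Ie_i\|^2$. With $x_I$ the midpoint of $I$ and $\xi=x_I+\mathrm{i}|I|$, define for $H\succeq0$
\[
Q_I(H)=\tfrac14|I|^2H\{(H-x_I)^2+|I|^2\}^{-1}=\mathrm{Im}\big\{\tfrac14|I|\,\xi\,(H-\xi)^{-1}\big\}.
\]
The matrix in the last braces has norm at most $1/2$. A rank-one change of $H$ changes it by a matrix of rank at most one, and hence of trace norm at most one. Since $Q_I(\Y^{\top}\Y)\succeq\Pi_I/10$, we get for all $i$ and $\vartheta$
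\begin{equation}\label{eq:loo}
\cT_\vartheta(Q_I(H_i))\geq\tfrac1{10}\cT_\vartheta(\Pi_I)-1 .
\end{equation}
We also have
\begin{equation}\label{eq:massF}
\nu_i(I)\leq\frac{|I|^2}{Y_i^{\top}Q_I(H_i)Y_i},\qquad F(x,y)\geq\frac{y^{\top}Q_I(H_k)y}{|I|^2}\quad(x\in I).
\end{equation}
For the first inequality, note that $\nu_i(I)\leq2|I|\,|\{(\Sbf-\xi)^{-1}\}_{ii}|$. By Schur's formula, the reciprocal of this entry is $\|Y_i\|^2-\xi-Y_i^{\top}H_i(H_i-\xi)^{-1}Y_i$. Its imaginary part has modulus at least $4Y_i^{\top}Q_I(H_i)Y_i/|I|$. The second inequality follows from $(h-x)^2\leq2\{(h-x_I)^2+|I|^2\}$.

Let $c_1=10^{-5}\eps^4$ and $C_1=256/(c_1\eps^2)$. Say that $I$ is \emph{coupled} to $i\in T$ if
\[
Y_i^{\top}Q_I(H_i)Y_i\geq c_1q_I/(32n).
\]
By (\ref{eq:length}) and (\ref{eq:massF}), $F(x,Y_k)\geq\rho/(C_1q_I)$ on any interval coupled to $k$. If all strict ancestors of $I$ are coupled to $i$, the same formulas applied to the parent of $I$ give
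\begin{equation}\label{eq:uI}
\nu_i(I)\leq u_I:=\min(1,C_1q_I/\rho).
\end{equation}
This is also true for $I=J$, since $\rho\leq q$. The shortest intervals have $q_I<2q_0$. Hence (i) will follow once we show
\begin{equation}\label{eq:goal}
\Prob(x_L\text{ lies in an interval not coupled to }k)\leq C\eps+o(1).
\end{equation}

\emph{Step 2: trimming.} Let $A$ have rows $a_i^{\top}$, $i\in T$. Obtain $\tilde A$, with rows $\tilde a_i^{\top}$, by setting to zero each column whose $\ell^1$ norm exceeds $(1+qw)/(\eps\sqrt m)$. We have $\E|A_{ij}|^r\leq Cwm^{-r/2}$ for $r=1,2,3$. Hence $\E(A_{ij}^2\sum_{i'}|A_{i'j}|)\leq C(1+qw)/(n\sqrt m)$, and $\E\|A-\tilde A\|_F^2\leq C\eps q$. Since $\E\|g_i\|^2\to0$,
\begin{equation}\label{eq:trim}
\E\sum_{i\in T}\|Y_i-\tilde a_i\|^2\leq(C\eps+o(1))q .
\end{equation}
Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give
\[
\E\sup_{\|v\|=1}\|Av\|_1\leq q/\sqrt n+2\,\E\Big\|\sum_{i\in T}\pm a_i\Big\|\leq3\sqrt q,
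\]
where the signs are independent and fair. If the supremum is at most $3\sqrt q/\eps$, let $T_0$ be the set of rows given by Lemma \ref{lem:gp}. Otherwise let $T_0=\emptyset$. Then $\E|T\setminus T_0|\leq2\eps q$, and the rows of $\tilde A$ in $T_0$ form a matrix of norm at most $6\eps^{-3/2}$.

\emph{Step 3: rich intervals.} Let $\cG_I$ be the set of $i\in T_0$ to which all strict ancestors of $I$ are coupled. Call $I$ \emph{rich} if
\[
\bar\nu_I:=\sum_{i\in\cG_I}\nu_i(I)\ \geq\ \mu(I):=\eps\tr\Pi_I+\eps q_I+8\sum_{i\in T}\|\Pi_I(Y_i-\tilde a_i)\|^2,
\]
and \emph{poor} otherwise. The set function $\mu$ is additive. By (\ref{eq:trim}) and $\tr\Pi_J\leq q$, we have $\E\mu(J)\leq(C\eps+o(1))q$. Put $\vartheta_I=u_I(1+qw)^2/(\eps^2m)$. We claim that every rich $I$ satisfies
\begin{equation}\label{eq:rich}
\cT_{\vartheta_I}(Q_I(H_i))\geq c_1q_I\qquad\text{for all }i\in T.
\end{equation}

To prove this, compare the $d\times n$ matrices $Z=\Y\Pi_I$ and $Z'=P_I\sum_{i\in\cG_I}e_i\tilde a_i^{\top}$. Since $I\subset[1/2,2]$, we have $\sum_{i\in\cG_I}\|\Pi_IY_i\|^2\geq\bar\nu_I/2$. Richness gives $\sum_{i\in T}\|\Pi_I(Y_i-\tilde a_i)\|^2\leq\bar\nu_I/8$. By the Cauchy--Schwarz inequality,
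\[
\tr(Z'^{\top}Z)=\sum_{i\in\cG_I}\tilde a_i^{\top}\Pi_IY_i\geq\bar\nu_I/4 .
\]
Next, $\|Z\|_F^2\leq2\tr\Pi_I\leq2\bar\nu_I/\eps$ and $\|Z'\|_F\leq6\eps^{-3/2}\bar\nu_I^{1/2}$. The columns satisfy $\|Ze_j\|^2\leq2(\Pi_I)_{jj}$ and, by (\ref{eq:uI}) and the trimming,
\[
\|Z'e_j\|\leq\sum_{i\in\cG_I}|\tilde A_{ij}|\,\nu_i(I)^{1/2}\leq\vartheta_I^{1/2}.
\]
Therefore
\[
\frac{\bar\nu_I}4\leq\sum_j\min(\|Ze_j\|,\|Z'e_j\|)\,(\|Ze_j\|+\|Z'e_j\|)\leq\{2\cT_{\vartheta_I}(\Pi_I)\}^{1/2}\cdot8\eps^{-3/2}\bar\nu_I^{1/2}.
\]
As $\bar\nu_I\geq\eps q_I$, we get $\cT_{\vartheta_I}(\Pi_I)\geq\eps^4q_I/2048$. Now (\ref{eq:loo}) and $q_0\to\infty$ give (\ref{eq:rich}).

\emph{Step 4: stopping.} Let $\mathcal M_i$ be the family of maximal intervals not coupled to $i$. These intervals are disjoint. The rows in $T$ are exchangeable, so the probability in (\ref{eq:goal}) equals
\[
\frac1q\,\E\sum_{i\in T}\sum_{I\in\mathcal M_i}\nu_i(I).
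\]
The terms with $i\notin T_0$ contribute at most $2\eps$. Suppose that $i\in T_0$ and that $I\in\mathcal M_i$ is poor. Then $I$ lies in a maximal poor interval $I'$, and $i\in\cG_I\subset\cG_{I'}$. All such terms sum to at most $\sum_{I'}\bar\nu_{I'}\leq\mu(J)$, so they contribute at most $C\eps+o(1)$.

Let $\mathcal F_{i,I}$ be the event that the inequality in (\ref{eq:rich}) holds for $i$ but $I$ is not coupled to $i$. By Step 3 and exchangeability, the remaining terms contribute at most
\begin{equation}\label{eq:rest}
\E\sum_{I\in\mathcal M_k}\nu_k(I)\,1_{\mathcal F_{k,I}} .
\end{equation}
Apply Lemma \ref{lem:tail}(i) given $H_k$. For $I$ of generation $r$, the probability that $\mathcal F_{k,I}$ occurs with some $y_t$ in place of $Y_k$ is at most
\[
\pi_r=C_\eps\{q_I^{-1}+\chi\min(q_I^{-1},\rho^{-1})\}.
\]
The values of $q_I$ form a geometric progression above $q_0$, so
\[
\sum_r\pi_r\leq C_\eps\Big\{\frac1{q_0}+\frac{\chi\log(2+\rho/q_0)}{q_0+\rho}\Big\}\to0 .
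\]
If $qw\geq1$, then $\rho\geq q/2$, and the $u_I$ of one generation sum to at most $2C_1$. By (\ref{eq:uI}), the quantity (\ref{eq:rest}) is then at most $2C_1\sum_r\pi_r$. If $qw<1$, then $\sqrt m\,|J|\leq3/\eps$. We apply Lemma \ref{lem:average} to the set of $(x,y)$ such that $\mathcal F_{k,I}$ occurs with $Y_k=y$ for some $I\ni x$. This bounds (\ref{eq:rest}) by $C\eps+6\eps^{-2}\sum_r\pi_r+o(1)$. Thus (\ref{eq:goal}) holds in both cases, and (i) is proved.

\emph{Proof of (ii).} We use only the shortest intervals. Since $\sum_{i\in T}\nu_i(I)\leq\tr\Pi_I$, exchangeability shows that $x_L$ lies in one with $\tr\Pi_I<\eps q_I$ with probability at most $\eps$. The others have $\tr Q_I(H_k)\geq\eps q_I/20$, by (\ref{eq:loo}) with $\vartheta=1$. Let $\cE$ be the set of $(x,y)$ for which the interval $I\ni x$ satisfies this last inequality and $y^{\top}Q_I(H_k)y<\sigma_1^2\eps q_I/160$. Lemma \ref{lem:tail}(ii) gives $\pi(x)\leq C/(\eps q_0)$ on $J$. By Lemma \ref{lem:average}, (\ref{eq:length}) and (\ref{eq:massF}), we have $F_L\geq n\sigma_1^2\rho/(C_\eps q_0)$ with probability at least $1-C\eps-o(1)$. Finally, $n\sigma_1^2\rho$ is of order $\kappa_2^2$, because $w\tau_2/\delta\to1$.
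\end{proof}

We now prove the theorem. By passing to subsequences, we may assume that $qw\geq1$ for all $n$ or that $qw<1$ for all $n$. Below, $r_n\to\infty$ is any sufficiently slowly growing sequence. If $Z\gtrsim_P1/r_n$ for every such sequence, then $Z\gtrsim_P1$.

\emph{Parts (a) and (b).} Take $q_0=r_n$. The expression in Lemma \ref{lem:scales}(i) is at most $\min\{\chi/q_0,\ \chi\log(2+q)/\rho\}$. If $qw\geq1$, then $\chi/\rho\leq8q/n$. If $qw<1$, then $\chi\leq4/(nw^2)$ and $\chi/\rho\leq8/\kappa_1^2$. The expression therefore tends to zero under each hypothesis of (a). It does so under (b) as well, where $qw\to0$. Hence $F_L\gtrsim_P\rho$. The claims follow from (\ref{eq:angle}), (\ref{eq:count}) and Theorem \ref{thm:upper}.

\emph{Part (c).} If $qw\geq1$, take $q_0=q/r_n$ with $(q/n)\log r_n\to0$. Lemma \ref{lem:scales}(i) gives $F_L\to_P\infty$. Now let $qw<1$, so that $w\to0$. Along a subsequence with $\kappa_2\geq\kappa_1$, Lemma \ref{lem:scales}(ii) with $q_0=r_n$ gives $F_L\gtrsim_P\kappa^2$. Along a subsequence with $\kappa_1>\kappa_2$, take $q_0=r_n/\min(1,nw^2)$. This is admissible because
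\[
q\min(1,nw^2)=\kappa_1\min(w^{-1/2},\sqrt m)\to\infty .
\]
Then $\chi/q_0\leq4/r_n$ and $\rho/q_0\geq\kappa_1^2/(2r_n)$, so again $F_L\gtrsim_P\kappa^2$. Both claims follow from (\ref{eq:angle}). \qed

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Here $\kappa$ is of order $q\sqrt w$, and $q\to\infty$ along any subsequence on which $q^2w$ is bounded away from zero. Apply Theorems \ref{thm:upper} and \ref{thm:lower}(c) along subsequences.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rare}}
Put $\kappa_0=\kappa/q=w\sqrt m+\sqrt{\tau_1/\tau_2}$. Then $\sigma_1\leq\kappa_0/\sqrt m$, and we may assume that $\sqrt m\,\zeta\leq C\kappa_0$. We will show that, for fixed $x\in J_0$ and with bounds uniform in $x$,
\begin{equation}\label{eq:fixedx}
\sup_tF(x,y_t)^{1/2}=O_P(\sqrt\gamma+\kappa\log n).
\end{equation}
This suffices. Indeed, $qw\leq\kappa\to0$, so the interval $J$ used above has $\sqrt m\,|J|\leq3/\eps$. Lemmas \ref{lem:window} and \ref{lem:average} then transfer (\ref{eq:fixedx}) to $F_L^{1/2}$, and (\ref{eq:angle}) applies.

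There are three steps. We bound the interaction of two rows, control the matrix formed by the outlier parts, and then restore the inlier parts. Write $D=D_x$ and $T'=T\setminus\{k\}$.

\emph{Step 1.} Let $\Delta=D-x(x-\beta)^{-1}I$. Its eigenvalues have modulus at most $C|\min(b_j,1)-\beta|$, so $\|\Delta\|_F\leq Cn\zeta$. We can therefore write $\Delta=C\kappa_0w^{-1/2}\Delta_1$ with $\|\Delta_1\|_F^2\leq n$. Define
\[
\ell_j=1+\|\Delta_1e_j\|,\qquad \omega(a)=1+\|a\|+\|\Delta_1a\|+m^{-1/2}\sum_j\ell_j|a_j|,\qquad \omega_i=\omega(a_i).
\]
Then $\sum_j\ell_j^2\leq4n$. We claim that, for the outlier part $a$ of a row and any deterministic $a'\in\R^n$,
\begin{equation}\label{eq:kernel}
\E\{\Psi\omega(a)^2\}\leq C\sqrt m,\qquad \E\{\Psi\omega(a)|a^{\top}Da'|\}\leq C\kappa_0\omega(a'),\qquad \E|a^{\top}Da'|\leq\frac{C\kappa_0}{\sqrt m}\omega(a').
\end{equation}
Let $\Xi_0=1+|s|/m$, $\Xi_1=1+\sum_{j\in s}\ell_j^2/m$ and $\Xi=\Xi_0\Xi_1^{1/2}$. Given $s$, the fourth moment of $z$ and the bound $\sum_{j\in s}\ell_j/m\leq(\Xi_0\Xi_1)^{1/2}$ give
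\begin{gather*}
\|\Psi\|_{L^2}\leq C(m\Xi_0)^{1/2},\qquad \|\omega(a)\|_{L^4}\leq C(\Xi_0\Xi_1)^{1/2},\\
\|a^{\top}Da'\|_{L^4}\leq\frac C{\sqrt m}\Big\{\sum_{j\in s}|a'_j|+\Big(\sum_{j\in s}(\Delta a')_j^2\Big)^{1/2}\Big\}.
\end{gather*}
Since $\E(\Xi_0^2\mid j\in s)\leq C$, expanding $\Xi_1$ shows that $\E\Xi^2\leq C$. Adding $j$ to $s$ multiplies $\Xi$ by at most $C\ell_j$, so $\E(\Xi\mid j\in s)\leq C\ell_j$. H\"older's inequality now gives the first bound in (\ref{eq:kernel}), and also $\E\omega(a)\leq C$. It bounds the second expectation, and $\sqrt m$ times the third, by
\[
C\Big(w\sum_j\ell_j|a'_j|+\sqrt w\,\|\Delta a'\|\Big)\leq C\kappa_0\omega(a').
\]

\emph{Step 2.} Let $x^{(i)}=x-\sigma_1^2\sum_{j\notin s_i}D_{jj}$, which lies in $[1/2,2]$ because $n\sigma_1^2\to0$. Define a matrix on $T'$ by
\[
M^0_{ij}=a_i^{\top}Da_j-1\{i=j\}\,x^{(i)} .
\]
For $\mathcal A\subset T'$, let $G^{\mathcal A}$ be the inverse of its principal submatrix on $\mathcal A$. Schur's formula gives, for distinct $i,j\in\mathcal A$,
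\begin{equation}\label{eq:schur}
G^{\mathcal A}_{ii}=(a_i^{\top}\tilde Da_i-x^{(i)})^{-1},\qquad
G^{\mathcal A}_{ij}=-G^{\mathcal A}_{ii}\sum_{l\in\mathcal A\setminus\{i\}}(a_i^{\top}Da_l)\,G^{\mathcal A\setminus\{i\}}_{lj},
\end{equation}
where $\tilde D$ does not depend on row $i$. Given $s_i$, the denominator vanishes at no more than one point of each ray. By induction, all these inverses exist almost surely.

Let $\eta=1-1/\log n$, and let $\E_i$ denote expectation over row $i$. The function $\phi_2(a_i)=|G^{\mathcal A}_{ii}|^\eta1\{|G^{\mathcal A}_{ii}|\geq4\}$ vanishes if $s_i=\emptyset$. Otherwise, the substitution $u=r^2a_i^{\top}\tilde Da_i-x^{(i)}$ gives
\[
\int_0^\infty\phi_2(ra_i)\frac{dr}r\leq2\int_{-1/4}^{1/4}|u|^{-\eta}du\leq4\log n .
\]
Hence $\E_i(\phi_1|G^{\mathcal A}_{ii}|^\eta)\leq C\log n\;\E_i(\phi_1\Psi)$ for every $\phi_1$ allowed in Lemma \ref{lem:radial}. We take $\phi_1=\omega_i^{2\eta}$ and $\phi_1=(\omega_i|a_i^{\top}Da_l|)^\eta$. Raising a number in $[n^{-2},n^2]$ to the power $\eta$ or $1/\eta$ changes it by a bounded factor. So (\ref{eq:kernel}) and H\"older's inequality yield
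\[
\E_i(\omega_i^2|G^{\mathcal A}_{ii}|)^\eta\leq C\sqrt m\log n,\qquad
\E_i(\omega_i|G^{\mathcal A}_{ii}|\,|a_i^{\top}Da_l|)^\eta\leq C\kappa_0\,\omega_l^\eta\log n .
\]
Let $\Upsilon_r=\E\sum_{i,j\in\mathcal A}(\omega_i|G^{\mathcal A}_{ij}|\omega_j)^\eta$ for $|\mathcal A|=r$. By (\ref{eq:schur}) and subadditivity of $u\mapsto u^\eta$,
\[
\Upsilon_r\leq Cq\sqrt m\log n+C(\kappa\log n)\,\Upsilon_{r-1},\qquad \Upsilon_0=0 .
\]
As $\kappa\log n\to0$, we get $\Upsilon_{q-1}\leq Cq\sqrt m\log n$. Put $G=G^{T'}$ and $\psi^0=-G\,(a_i^{\top}Da_k)_{i\in T'}$. Row $k$ is independent of the rows in $T'$, so the last bound in (\ref{eq:kernel}) gives $\E\sum_i(\omega_i|\psi_i^0|)^\eta\leq C\kappa\log n$. By Markov's inequality and subadditivity,
\begin{equation}\label{eq:l1}
\Upsilon:=\sum_{i,j\in T'}\omega_i|G_{ij}|\omega_j=O_P(q\sqrt m\log n),\qquad \sum_{i\in T'}\omega_i|\psi^0_i|=O_P(\kappa\log n).
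\end{equation}
In particular, $\sigma_1\Upsilon=O_P(\kappa\log n)$.

\emph{Step 3.} Let $M=\Y_{T'}D\Y_{T'}^{\top}-xI$ and $V=M-M^0$. Let $\E'$ denote expectation given all $(s_i,a_i)_{i\in T}$. The choice of $x^{(i)}$ makes $\E'V_{ii}=0$. From (\ref{eq:var}), $\|D\|\leq C$ and $n\sigma_1^2\leq1$, we obtain
\begin{equation}\label{eq:V}
\E'V_{ij}^2\leq C\sigma_1^2\omega_i^2\omega_j^2,\qquad \E'(1+\|Y_i\|)^2\leq C\omega_i^2 .
\end{equation}
Let $\Theta$ be the positive diagonal matrix with $\Theta_{ii}^2=\omega_i^{-1}\sum_j|G_{ij}|\omega_j$. Then $\sum_i\Theta_{ii}^2\omega_i^2=\Upsilon$, and Schur's test gives $\|\Theta^{-1}G\Theta^{-1}\|\leq1$. By (\ref{eq:V}), $\E'\|\Theta V\Theta\|_F^2\leq C\sigma_1^2\Upsilon^2\to_P0$. A Neumann series shows that, with probability tending to one, $M$ is invertible and
\begin{equation}\label{eq:Minv}
\|\Theta^{-1}M^{-1}\Theta^{-1}\|\leq2 .
\end{equation}

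On this event $x$ is not an eigenvalue of $H_k=B+\Y_{T'}^{\top}\Y_{T'}$. Put $\psi=\Y_{T'}R_xy_t$. Then $R_xy_t=(x-B)^{-1}(y_t+\Y_{T'}^{\top}\psi)$, and hence $M\psi=-\Y_{T'}Dy_t$. Since $F(x,y_t)=\|\psi\|^2+\|\Y_0R_xy_t\|^2$, (\ref{eq:back}) gives
\begin{equation}\label{eq:Fpsi}
F(x,y_t)^{1/2}\leq\|\Y_0(x-B)^{-1}y_t\|+C\sum_{i\in T'}(1+\|Y_i\|)|\psi_i| .
\end{equation}
The supremum over $t$ of the first term is $O_P(\sqrt\gamma)$. Direct substitution shows that
\[
\psi=t\psi^0-M^{-1}r_t,\qquad (r_t)_i=t(V\psi^0)_i+t\,g_i^{\top}Da_k+Y_i^{\top}Dg_k .
\]
By (\ref{eq:l1}) and (\ref{eq:V}), the vector $t\psi^0$ contributes $O_P(\kappa\log n)$ to (\ref{eq:Fpsi}). Minkowski's inequality gives
\[
\E'\sup_t(r_t)_i^2\leq C\sigma_1^2\omega_i^2\Big(\omega_k+\sum_j\omega_j|\psi_j^0|\Big)^2,
\]
so $\sup_t\|\Theta r_t\|=O_P(\sigma_1\Upsilon^{1/2})$. By (\ref{eq:Minv}) and the Cauchy--Schwarz inequality, the vector $M^{-1}r_t$ contributes at most
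\[
C\Big\{\sum_{i\in T'}\Theta_{ii}^2(1+\|Y_i\|)^2\Big\}^{1/2}\sup_t\|\Theta r_t\|=O_P(\sigma_1\Upsilon)=O_P(\kappa\log n).
\]
No constant depends on $x$. This proves (\ref{eq:fixedx}), and hence the theorem. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=0pt}
\item Abou-Chacra, R., Anderson, P. W. and Thouless, D. J. (1973). A selfconsistent theory of localization. \emph{J. Phys. C} 6.
\item Aizenman, M. and Molchanov, S. (1993). Localization at large disorder and at extreme energies: an elementary derivation. \emph{Comm. Math. Phys.} 157.
\item Anderson, T. W. (1963). Asymptotic theory for principal component analysis. \emph{Ann. Math. Statist.} 34.
\item Bapst, V. (2014). The large connectivity limit of the Anderson model on tree graphs. \emph{J. Math. Phys.} 55.
\item Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111.
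\item Benigni, L. (2020). Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56.
\item Cai, T. T., Han, X. and Pan, G. (2020). Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. \emph{Ann. Statist.} 48.
\item Choi, H. Y. and Marron, J. S. (2019). Theory of high-dimensional outliers. arXiv:1909.02139.
\item Cipolloni, G., Erd\H{o}s, L. and Henheik, J. (2026). On a Rosenzweig--Porter-type model. arXiv:2607.02446.
\item Dinh, T. H., Le, C. T. and Ho, M. T. (2026). Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.
\item Feldman, M. J. (2021). Spiked singular values and vectors under extreme aspect ratios. arXiv:2104.15127.
\item Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. \emph{Conference on Learning Theory}. arXiv:1506.06737.
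\item Fyodorov, Y. V., Shcherbina, M. and Shcherbina, T. (2026). Eigenvector occupation statistics and extremes in the Rosenzweig--Porter model. arXiv:2611.12858.
\item Hall, P., Marron, J. S. and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. \emph{J. R. Stat. Soc. B} 67.
\item Heiny, J. and Mikosch, T. (2017). Eigenvalues and eigenvectors of heavy-tailed sample covariance matrices with general growth rates: the iid case. \emph{Stochastic Process. Appl.} 127.
\item Herre, J.-N., Karcher, J. F., Tikhonov, K. S. and Mirlin, A. D. (2023). Ergodicity-to-localization transition on random regular graphs with large connectivity and in many-body quantum dots. arXiv:2302.06581.
\item Jung, S. and Marron, J. S. (2009). PCA consistency in high dimension, low sample size context. \emph{Ann. Statist.} 37.
\item Kravtsov, V. E., Khaymovich, I. M., Cuevas, E. and Amini, M. (2015). A random matrix model with localization and ergodic transitions. \emph{New J. Phys.} 17.
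\item Lata\l a, R. (2005). Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133.
\item Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51. arXiv:1506.00669.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17.
\item Shen, D., Shen, H. and Marron, J. S. (2016). A general framework for consistency of principal component analysis. \emph{J. Mach. Learn. Res.} 17.
\item Shmalo, Y. (2026). Mesoscopic rectangular spikes under subspace local laws: outlier values and singular subspaces. arXiv:2608.19594.
\item Simon, B. and Wolff, T. (1986). Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. \emph{Comm. Pure Appl. Math.} 39.
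\item von Soosten, P. and Warzel, S. (2019). Non-ergodic delocalization in the Rosenzweig--Porter model. \emph{Lett. Math. Phys.} 109.
\item Wegner, F. (1981). Bounds on the density of states in disordered systems. \emph{Z. Phys. B} 44.
\end{list}}
\end{document}
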